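\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\DeclareMathOperator{\wds}{WDS}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{The Step Number of the WDS Method in Refuting Nonnegativity of Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
The weighted difference substitution (WDS) method refutes the nonnegativity of a form on the simplex by producing a form whose coefficients are all negative. Consider forms of degree $d$ in $n\geq2$ variables with Bernstein coefficients in $[-1,1]$ and minimum at most $-\varepsilon$. The known estimates for the number of steps grow like $n\log(1/\varepsilon)$. We prove that $\lceil\log_2(8d^2n^5/\varepsilon)\rceil$ steps suffice, so each further bit of accuracy costs one step in every dimension. For $\varepsilon\leq(8d^2n^5)^{-35}$ we determine the worst-case step number exactly. The proof rests on a geometric result: every ball of radius $4n^2(0.7)^m$ centered in the standard simplex contains a whole cell of the $m$-th barycentric subdivision, although some cells have diameter at least $e^{-2m/n}$.\\[2mm]
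\textbf{Key words:} weighted difference substitution; barycentric subdivision; Bernstein coefficients; step number\\[2mm]
\textbf{AMS subject classification:} 26C99, 26D99, 52B11

\section{Introduction}
Many questions in control and optimization come down to deciding whether a form is nonnegative on a simplex. Yang \cite{yang} introduced difference substitution for this purpose. Yao \cite{yao} proved that its weighted version, \textbf{weighted difference substitution} (WDS), terminates on every form that is \textbf{positive definite} (PD) and on every form that is not \textbf{positive semidefinite} (PSD). Geometrically, $m$ steps of WDS produce the $m$-th barycentric subdivision \cite{yao,hxs}. Hou and Shao \cite{hs} bounded the step numbers for integral forms in both cases. Their bound for forms that are not PSD is what makes the method complete, because a form that has not been refuted after that many steps is PSD.

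Both bounds in \cite{hs} come from the fact that a subdivision multiplies diameters by at most $1-1/n$, and so both spend a number of steps proportional to $n$ on each bit of the minimum. But a proof of positivity needs every cell to be good, while a refutation needs only one. Is refuting really as slow as proving?

We show that it is not. Refutation takes one step per bit, up to an additive term $O(\log nd)$, and we find the exact worst case when the minimum is small enough. The factor $n$ is unavoidable for PD forms, and no better estimate of the largest diameter could remove it (Remark \ref{rem:pd}). Instead we show that small cells occur near every point, at an exponential rate independent of $n$. The idea is that a cell which stays long must become thin, and in a thin cell the target point can be moved cheaply to a face of lower dimension.

The flattening of typical triangles under barycentric subdivision is well known \cite{bbc,dm}; we need a statement for every point and every dimension. The closest covering result known to us is due to Tinarrage \cite{tinarrage}, who bounds the distance from a point of a simplex to the barycenters of its faces in terms of an enclosing ball, and applies this to iterated Delaunay refinement. Such a one-step bound does not give a rate independent of $n$ for iterated barycentric subdivision, since the enclosing balls shrink too slowly.

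\section{Main Result}
Throughout, $n\geq2$ and $d\geq1$. Our notation for WDS follows \cite{yao,hs}. Let $\Delta_n$ be the convex hull of the unit vectors $e_1,\ldots,e_n$ of $\mathbb{R}^n$, and let $|\cdot|$ be the Euclidean norm. Put
$$
T_n=\begin{pmatrix}
1&\frac12&\cdots&\frac1n\\[2pt]
0&\frac12&\cdots&\frac1n\\
\vdots&\ddots&\ddots&\vdots\\
0&\cdots&0&\frac1n
\end{pmatrix},\qquad
\Gamma_n=\{PT_n: P\text{ is a permutation matrix}\}.
$$
Let $\Gamma_n^m$ be the set of products of $m$ elements of $\Gamma_n$, with $\Gamma_n^0=\{I\}$. For a form $f$ let
$$
\wds^{(m)}(f)=\{f(A\mathbf{x}):A\in\Gamma_n^m\}.
$$

If $A\in\Gamma_n^m$ has columns $p_1,\ldots,p_n$, we call the simplex $[p_1,\ldots,p_n]$ a \emph{cell of level $m$}. Multiplying $A$ on the right by an element of $\Gamma_n$ reorders the columns and then replaces them by their running means
\begin{equation}\label{eq:means}
b_i=\frac{p_1+\cdots+p_i}{i}.
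\end{equation}
Hence the cells of level $m$ are the maximal simplexes of the $m$-th barycentric subdivision of $\Delta_n$. For any simplex $\sigma$, a simplex obtained by ordering the vertices of $\sigma$ and applying \eqref{eq:means} is called a \emph{child} of $\sigma$. The children of $\sigma$ cover $\sigma$.

We write a real form of degree $d$ as
$$
f=\sum_{\alpha_1+\cdots+\alpha_n=d}\frac{d!}{\alpha_1!\cdots\alpha_n!}\,f_\alpha\, x_1^{\alpha_1}\cdots x_n^{\alpha_n},
\qquad \|f\|=\max_\alpha|f_\alpha|.
$$
The numbers $f_\alpha$ are its Bernstein coefficients.

\begin{definition}
A form $g$ is totally negative if $g_\alpha<0$ for every $\alpha$. We denote by $N(f)$ the least $m\geq0$ such that $\wds^{(m)}(f)$ contains a totally negative form, and by $N'(f)$ the least $m\geq0$ such that it contains a form $g$ with $g(1,\ldots,1)<0$.
\end{definition}

The first stopping rule is that of \cite{hs}, and the second is that of \cite{yao}. For $0<\varepsilon\leq1$, let $\mathcal{F}(n,d,\varepsilon)$ be the set of nonzero real forms of degree $d$ in $n$ variables with
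$$
\min_{\Delta_n}f\leq-\varepsilon\|f\|.
$$
Finally, put
\begin{equation}\label{eq:K}
\tau_m=\sum_{j=1}^n(-1)^{j-1}\binom{n-1}{j-1}j^{-m},
\qquad
K=K(n,d,\varepsilon)=\min\{m\geq0:(1+\varepsilon)\tau_m^d>1\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon\leq1$ and $\mathcal{F}=\mathcal{F}(n,d,\varepsilon)$.
\begin{enumerate}
\item The form $\varphi=(x_1+\cdots+x_n)^d-(1+\varepsilon)x_1^d$ belongs to $\mathcal{F}$, and
$$N(\varphi)=N'(\varphi)+1=K>\log_2(d/\varepsilon).$$
\item Every $f\in\mathcal{F}$ satisfies
$$N(f)\leq\left\lceil\log_2\frac{8d^2n^5}{\varepsilon}\right\rceil.$$
\item If $\varepsilon\leq(8d^2n^5)^{-35}$, then
$$
\max_{f\in\mathcal{F}}N(f)=K,\qquad \max_{f\in\mathcal{F}}N'(f)=K-1,\qquad
-1<K-\log_2\frac{d(n-1)}{\varepsilon}\leq2.
$$
\end{enumerate}
\end{theorem}

The upper bounds depend on the following property of barycentric subdivision.

\begin{theorem}\label{thm:cell}
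For every $a\in\Delta_n$ and $m\geq0$, some cell of level $m$ is contained in the closed ball with center $a$ and radius $4n^2(0.7)^m$. If $a\in[e_1,\ldots,e_r]$ with $r\geq2$, this cell can be chosen so that its points also satisfy
\begin{equation}\label{eq:normal}
x_{r+1}+\cdots+x_n\leq\binom{n-1}{2}3^{-m}.
\end{equation}
\end{theorem}

Now consider the integral forms of degree $d$ in $n$ variables whose coefficients have absolute value at most $M$, where $M\geq1$. Let $C_1>0$ be any number such that each of them with negative minimum on $\Delta_n$ has minimum at most $-C_1$; see \cite[Section 3]{hs} for explicit estimates. In terms of the $C_1$ used there, the bound of \cite{hs} is
$$
C_{nps}=\left\lfloor\frac{\ln\left(2Md^{(n+1)d}(d+1)^{(n-1)(n+2)}/C_1\right)}{\ln n-\ln(n-1)}\right\rfloor+2 .
$$
Total negativity is preserved by further substitutions, and $\|f\|\leq M$. So Theorem \ref{thm:main} with $\varepsilon=C_1/M$ replaces the denominator, which is about $1/n$, by $\ln2$.

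\begin{corollary}
Let $f$ be such an integral form, and let $m=\lceil\log_2(8d^2n^5M/C_1)\rceil$. Then $f$ is PSD on $\Delta_n$ if and only if $\wds^{(m)}(f)$ contains no totally negative form.
\end{corollary}

\section{Estimates for volumes and altitudes of subsimplexes}
Let $\sigma=[p_1,\ldots,p_k]$, $k\geq2$, be a nondegenerate simplex in a Euclidean space. Let $h(\sigma)$ be its smallest altitude. Put $W_0(\sigma)=1$, and for $1\leq j\leq k-1$ let $W_j(\sigma)$ be $j!$ times the largest volume of a $j$-dimensional face. In particular, $W_1(\sigma)=\diam\sigma$. For integers $j\geq1$ and $k\geq2$ define
\begin{equation}\label{eq:gamma}
\gamma_j(k)=\begin{cases}
\frac1j\log_2k!,& k\leq j+1,\\[2pt]
-\log_2\left(1-k^{-1/j}\right),& k\geq j+2.
\end{cases}
\end{equation}
These numbers are positive, and $\gamma_1(k)=\log_2\frac{k}{k-1}$ for all $k\geq2$.

\begin{lemma}\label{lem:volume}
Let $\sigma'$ be a child of $\sigma$, let $j\geq1$, and put $j'=\min(j,k-1)$. Then
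$$W_{j'}(\sigma')\leq2^{-j\gamma_j(k)}\,W_{j'}(\sigma).$$
\end{lemma}

\begin{proof}
The assertion is the same for all $j\geq k-1$, so we may assume $j\leq k-1$. The map
$$\omega(z_0,\ldots,z_j)=(z_1-z_0)\wedge\cdots\wedge(z_j-z_0)$$
is alternating and affine in each argument. Its norm is $j!$ times the volume of $[z_0,\ldots,z_j]$.

Let $\sigma'=[b_1,\ldots,b_k]$ as in \eqref{eq:means}, and take $1\leq s_0<\cdots<s_j\leq k$. Put $c_0=b_{s_0}$. For $i\geq1$, let $\rho_i=s_{i-1}/s_i$, and let $c_i$ be the mean of the $p_l$ with $s_{i-1}<l\leq s_i$. Since $b_{s_i}=\rho_ib_{s_{i-1}}+(1-\rho_i)c_i$, we have
$$
\omega(b_{s_0},\ldots,b_{s_j})=\prod_{i=1}^j(1-\rho_i)\cdot\omega(c_0,\ldots,c_j).
$$
The last factor is an average of values of $\omega$ at vertices of $\sigma$, so its norm is at most $W_j(\sigma)$. Moreover, $\prod\rho_i=s_0/s_j\geq1/k$. Two applications of the AM--GM inequality give
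\begin{equation}\label{eq:amgm}
\prod_{i=1}^j(1-\rho_i)\leq\Big(1-\frac1j\sum_{i=1}^j\rho_i\Big)^j\leq\left(1-k^{-1/j}\right)^j .
\end{equation}
This settles the case $j\leq k-2$. If $j=k-1$, then $s_i=i+1$ and the product equals $1/k!$.
\end{proof}

\begin{lemma}\label{lem:altitude}
\begin{enumerate}
\item[(a)] Every point of $\sigma$ is within distance $h(\sigma)$ of some facet.
\item[(b)] If $k\geq3$, every facet $\sigma_0$ of $\sigma$ satisfies $h(\sigma_0)\geq h(\sigma)$.
\item[(c)] $W_{j+1}(\sigma)\geq h(\sigma)W_j(\sigma)$ for $0\leq j\leq k-2$.
\item[(d)] Every child $\sigma'$ of $\sigma$ satisfies $h(\sigma')\geq h(\sigma)/(2k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), move the point parallel to a shortest altitude until it reaches the relative boundary of $\sigma$.

The distance from a vertex to the affine hull of any nonempty set of other vertices is at least $h(\sigma)$. This gives (b). It also gives (c), by adding a vertex to a largest $j$-dimensional face.

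For (d), let $\lambda_1,\ldots,\lambda_k$ be the barycentric coordinates on the affine hull of $\sigma$, and let $\lambda_{k+1}=0$. The altitude from $p_i$ equals $1/|\nabla\lambda_i|$. The barycentric coordinates of $[b_1,\ldots,b_k]$ are $i(\lambda_i-\lambda_{i+1})$, and their gradients have norm at most $2k/h(\sigma)$.
\end{proof}

For fixed $j$ we have $\gamma_j(k)\to0$ as $k\to\infty$. However, a suitable combination of the $\gamma_j$ is bounded below. For Theorem \ref{thm:main} it is essential that its total weight be less than $2$.

\begin{lemma}\label{lem:weights}
There are numbers $u_j\geq0$, $j\geq1$, such that
$$
u_1=1,\qquad\sum_{j\geq1}u_j=1.94,\qquad\sum_{j\geq1}u_j\gamma_j(k)\geq1\quad\text{for all }k\geq3.
$$
\end{lemma}

\begin{proof}
Let $J_i=2^{2^i}$, so that $J_3=256$ and $J_4=65536$. Take
$$
u_1=1,\quad u_3=0.39,\quad u_9=0.24,\quad u_{32}=0.115,\quad u_{256}=0.12,\quad u_{J_i}=0.6\cdot2^{-i}\ \ (i\geq4),
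$$
and let all other $u_j$ be zero. The sum is $1.94$.

First suppose $J_i<k\leq J_{i+1}$ with $i\geq5$. For $l\leq i$ we have
$$
\gamma_{J_l}(k)\geq-\log_2\left(1-k^{-1/J_l}\right)\geq\log_2\frac{J_l}{\ln k}\geq2^l-(i+1),
$$
where the first inequality uses \eqref{eq:amgm} if $k=J_l+1$. Since $u_{J_l}\geq0.6\cdot2^{-l}$ for all $l\geq3$, the terms with $l=i-2,i-1,i$ contribute at least
$$0.6\left(3-7(i+1)2^{-i}\right)\geq1.0125.$$

It remains to treat $3\leq k\leq2^{32}$. Let $G(k)=\sum_{j\leq65536}u_j\gamma_j(k)$, a sum of six terms. Evaluating \eqref{eq:gamma} gives the following values, with errors less than $10^{-4}$.
$$
G(3)\approx1.0004,\qquad G(4)\approx1.1520,\qquad G(2^{32})\approx1.0094,
$$
$$
\begin{array}{c|c|ccc}
\text{interval}&k_1,\ k_2,\ k_3&G(k_1)&G(k_2)&G(k_3)\\ \hline
{[5,10]}&5,\ 6,\ 7&1.0287&1.0044&1.0166\\
{[11,33]}&16,\ 18,\ 20&1.0170&1.0136&1.0176\\
{[34,257]}&56,\ 64,\ 72&1.0206&1.0169&1.0182\\
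{[258,65537]}&4096,\ 8192,\ 12288&1.0772&1.0571&1.0620
\end{array}
$$
Both $\ln k!$ and $-\ln(1-k^{-1/j})=\sum_{s\geq1}k^{-s/j}/s$ are convex sequences in $k$. On each interval of the table, each of the six terms is given by a single line of \eqref{eq:gamma}, so $G$ is convex there.

On the first interval the minimum is therefore $G(6)>1$. On each of the other three, $k_2$ is the midpoint of $k_1$ and $k_3$ and has the smallest of the three values. Hence $G(k)\geq G(k_2)$ at the points of the interval outside $[k_1,k_3]$, while for $k_1\leq k\leq k_3$,
$$
G(k)\geq2G(k_2)-G(2k_2-k)\geq2G(k_2)-\max\{G(k_1),G(k_3)\}>1.
$$
Finally, $G$ is decreasing on $[65538,2^{32}]$, and $G(2^{32})>1$.
\end{proof}

\section{WDS and small cells near a given point}
Let $H$ be the map that replaces a real sequence $(s_1,\ldots,s_n)$ by its running means. It preserves termwise inequalities and monotonicity. Its eigenvectors are familiar from the theory of Ces\`aro means: the identity $\sum_{l\leq i}\binom{l-1}{j-1}=\binom ij$ gives
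\begin{equation}\label{eq:eigen}
Hv_j=\frac1j\,v_j,\qquad\text{where } v_j=\left(\binom{i-1}{j-1}\right)_{i=1}^n .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cell}]
Let $a\in[e_1,\ldots,e_r]$ with $2\leq r\leq n$; the choice $r=n$ is always allowed. We start from the list $e_1,\ldots,e_n$ and never reorder any entries except the first $r$.

Every cell obtained in this way satisfies \eqref{eq:normal}. Indeed, $x_{r+1}+\cdots+x_n$ vanishes at the first $r$ vertices at every level, so its sequence of values at the vertices is transformed by $H$ at each step. Since $r\geq2$, this sequence is initially at most $v_3$. After $m$ steps it is at most $3^{-m}v_3$.

For $m\leq1$ the ball contains $\Delta_n$, and we are done. Let $m\geq2$ and put
$$\eta=2(0.7)^m<1.$$
We maintain the ordered vertices $p_1,\ldots,p_n$ of a cell, an \emph{active face} $\sigma=[p_1,\ldots,p_k]$ with $2\leq k\leq r$, a point $z\in\sigma$, and a number $D$. As before, $b_i$ denotes the mean of $p_1,\ldots,p_i$. Initially $p_i=e_i$, $k=r$, $z=a$ and $D=2$. There are two moves.
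\begin{itemize}
\item \emph{Reduction}, made if $k\geq3$ and $h(\sigma)<2n\eta$. Move $z$ a distance at most $h(\sigma)$ into a facet of $\sigma$, using Lemma \ref{lem:altitude}(a). Reorder $p_1,\ldots,p_k$ so that this facet is $[p_1,\ldots,p_{k-1}]$, and decrease $k$ by one. The cell is unchanged.
\item \emph{Subdivision}, made otherwise. Reorder $p_1,\ldots,p_k$ so that $z\in[b_1,\ldots,b_k]$. Replace $p_i$ by $b_i$ for all $i\leq n$, and replace $D$ by $(1-1/k)D$. The level of the cell increases by one.
\end{itemize}
There are at most $n-2$ reductions. We stop immediately after the $m$-th subdivision.

(I) \emph{The final cell has diameter at most $(n-1)D$.} We check that at all times
\begin{equation}\label{eq:invariant}
\diam\sigma\leq D,\qquad |p_i-b_{i-1}|\leq\frac{iD}{2}\quad(2\leq i\leq n).
\end{equation}
This is true initially. For $i\leq k$ the second inequality follows from the first, and for $i>k$ it does not depend on the order of $p_1,\ldots,p_k$. Thus reorderings and reductions preserve \eqref{eq:invariant}.

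Consider a subdivision, and let $D'=(1-1/k)D$. The new active face has diameter at most $D'$ by Lemma \ref{lem:volume} with $j=1$. Consecutive new vertices satisfy
$$|b_i-b_{i-1}|=\frac{|p_i-b_{i-1}|}{i}\leq\frac D2\leq D'.$$
So $|b_i-b_l|\leq(i-l)D'$ for $l<i$, and the new cell has diameter at most $(n-1)D'$. Averaging over $l$ shows that $b_i$ is within distance $iD'/2$ of the mean of $b_1,\ldots,b_{i-1}$. This proves \eqref{eq:invariant} and the assertion.

(II) \emph{At the end, $D<\eta$.} Suppose instead that $D\geq\eta$. Let $k_t$ be the value of $k$ at the $t$-th subdivision, so that $k_1\geq\cdots\geq k_m\geq2$. Put
$$L=\log_2(2/\eta)=m\log_2(10/7).$$
By the definition of $D$,
\begin{equation}\label{eq:first}
\sum_{t=1}^m\gamma_1(k_t)=\log_2(2/D)\leq L.
\end{equation}
We claim also that
\begin{equation}\label{eq:higher}
\sum_{t:\,k_t\geq3}\gamma_j(k_t)\leq L\qquad\text{for every }j\geq2.
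\end{equation}

Assume that this sum is not empty, and follow the construction up to and including the last subdivision with $k_t\geq3$. During this period $h(\sigma)\geq\eta$. Indeed, the initial altitudes are $\sqrt{r/(r-1)}>\eta$, and a reduction does not decrease $h$, by Lemma \ref{lem:altitude}(b). A subdivision is made only when $h(\sigma)\geq2n\eta$, so it leaves $h(\sigma)\geq\eta$, by Lemma \ref{lem:altitude}(d).

Define
$$U_j=\frac{W_{j'}(\sigma)}{\eta^{j'}},\qquad j'=\min(j,k-1).$$
Lemma \ref{lem:altitude}(c) shows that $U_j\geq1$ throughout the period. Initially all edges have length less than $2$, so Hadamard's inequality gives $U_j\leq(2/\eta)^{j'}\leq2^{jL}$.

A reduction from $\sigma$ to a facet $\sigma_0$ does not increase $U_j$. This is clear if $j'$ is unchanged. If $j'$ decreases by one, it follows from
$$W_{j'-1}(\sigma_0)\leq W_{j'-1}(\sigma)\leq W_{j'}(\sigma)/\eta .$$
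By Lemma \ref{lem:volume}, the $t$-th subdivision multiplies $U_j$ by at most $2^{-j\gamma_j(k_t)}$. Comparing the initial and final values of $U_j$ proves \eqref{eq:higher}.

Now add \eqref{eq:first} and the inequalities \eqref{eq:higher} with the weights of Lemma \ref{lem:weights}. Each $t$ with $k_t\geq3$ contributes at least $1$ to the left side. Each $t$ with $k_t=2$ contributes $u_1\gamma_1(2)=1$. Since $\log_2(10/7)<0.515$, we obtain
$$m\leq1.94L<m,$$
a contradiction.

By (I) and (II), the final cell has diameter less than $(n-1)\eta$. It contains $z$, and $|z-a|\leq2n(n-2)\eta$. Hence all its points are within distance $2n^2\eta=4n^2(0.7)^m$ of $a$.
\end{proof}

\section{Proof of the main result}
We use the polar form of $f$ (see \cite{ramshaw}), which is the symmetric multilinear function
$$
F(q_1,\ldots,q_d)=\sum_{i_1,\ldots,i_d=1}^n f_{e_{i_1}+\cdots+e_{i_d}}\,(q_1)_{i_1}\cdots(q_d)_{i_d}.
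$$
It satisfies $F(q,\ldots,q)=f(q)$ and
\begin{equation}\label{eq:polar}
|F(q_1,\ldots,q_d)|\leq\|f\|\prod_{s=1}^d\|q_s\|_1 .
\end{equation}
The Bernstein coefficients of $f(A\mathbf{x})$ are the values $F(q_1,\ldots,q_d)$ in which each $q_s$ is a column of $A$. For $A\in\Gamma_n^m$ they are convex combinations of the $f_\alpha$, with weights independent of $f$. In particular, $\wds^{(m)}(f)$ contains a totally negative form for every $m\geq N(f)$.

The next lemma combines Theorem \ref{thm:cell} with the second-order expansion that underlies the quadratic convergence of Bernstein coefficients \cite{dahmen,leroy}.

\begin{lemma}\label{lem:nonvertex}
Suppose that $\|f\|=1$, and that $f$ attains its minimum on $\Delta_n$ at a point $a$ that is not a vertex of $\Delta_n$. Then for every $m\geq0$ there is $g\in\wds^{(m)}(f)$ such that
$$g_\alpha<f(a)+8d^2n^5(0.49)^m\qquad\text{for all }\alpha.$$
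\end{lemma}

\begin{proof}
After permuting the variables, we may assume that the positive coordinates of $a$ are $a_1,\ldots,a_r$, where $r\geq2$. Take the cell given by Theorem \ref{thm:cell}, and let $q_1,\ldots,q_d$ be any of its vertices, with repetitions allowed. The vectors $w_s=q_s-a$ satisfy $\|w_s\|_1\leq4n^{5/2}(0.7)^m$. Telescoping twice, we obtain
\begin{equation}\label{eq:expand}
\begin{split}
F(q_1,\ldots,q_d)={}&f(a)+\sum_{s=1}^dF(w_s,a,\ldots,a)\\
&+\sum_{1\leq t<s\leq d}F(q_1,\ldots,q_{t-1},w_t,w_s,a,\ldots,a).
\end{split}
\end{equation}
By \eqref{eq:polar}, the last sum is at most $8d(d-1)n^5(0.49)^m$.

Put $\beta_i=F(e_i,a,\ldots,a)=\frac1d\frac{\partial f}{\partial x_i}(a)$. Since $a$ minimizes $f$ and lies in the relative interior of $[e_1,\ldots,e_r]$, we have $\beta_1=\cdots=\beta_r$. The common value is $\sum a_i\beta_i=f(a)$. Also $|\beta_i|\leq1$ and $|f(a)|\leq1$. Therefore \eqref{eq:normal} gives
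$$
F(w_s,a,\ldots,a)=\sum_{i>r}(q_s)_i\,(\beta_i-f(a))\leq(n-1)(n-2)3^{-m}<8n^5(0.49)^m .
$$
Substituting this in \eqref{eq:expand} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We take the three assertions in order.

(I) The first row of $T_n^m$ is the nonincreasing sequence $t^{(m)}=H^m(1,0,\ldots,0)$. By the binomial theorem, $(1,0,\ldots,0)=\sum_j(-1)^{j-1}v_j$. So \eqref{eq:eigen} shows that the last entry of $t^{(m)}$ is $\tau_m$, and that its second entry is $1-2^{-m}$. Moreover, $v_2-v_3\leq(0,1,\ldots,1)\leq v_2$ termwise. It follows that
\begin{equation}\label{eq:tau}
\max\left\{2^{-m},\ (n-1)2^{-m}-\binom{n-1}{2}3^{-m}\right\}\leq1-\tau_m\leq(n-1)2^{-m}.
\end{equation}
By Bernoulli's inequality, $(1+\varepsilon)\tau_m^d>1$ as soon as $2^m>2d(n-1)/\varepsilon$. Hence
\begin{equation}\label{eq:Kupper}
K\leq\log_2\frac{d(n-1)}{\varepsilon}+2 .
\end{equation}
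On the other hand, $1<(1+\varepsilon)\tau_K^d\leq e^{\varepsilon-d(1-\tau_K)}$, so
\begin{equation}\label{eq:Klower}
d(1-\tau_K)<\varepsilon .
\end{equation}
Together with \eqref{eq:tau}, this gives $K>\log_2(d/\varepsilon)$.

We claim that for every $A\in\Gamma_n^m$, the nonincreasing rearrangement of the first row of $A$ is termwise at most $t^{(m)}$. This is clear for $m=0$. If it holds for $A$, then the mean of any $i$ entries of that row is at most $t^{(m+1)}_i$. So the first row of $APT_n$ is termwise at most $t^{(m+1)}$. The same holds for its nonincreasing rearrangement, because $t^{(m+1)}$ is nonincreasing. The claim follows by induction.

Consequently, the first row of $A$ has smallest entry at most $\tau_m$ and mean at most $\tau_{m+1}$. Both bounds are attained by $A=T_n^m$.

The Bernstein coefficient of $\varphi$ at $x_1^d$ is $-\varepsilon$, and all the others are $1$. So $\varphi\in\mathcal{F}$. If $A\in\Gamma_n^m$ has first row $(s_1,\ldots,s_n)$, the Bernstein coefficients of $\varphi(A\mathbf{x})$ are
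$$1-(1+\varepsilon)s_1^{\alpha_1}\cdots s_n^{\alpha_n}.$$
They are all negative exactly when $(1+\varepsilon)(\min_is_i)^d>1$. The value of $\varphi(A\mathbf{x})$ at $(1,\ldots,1)$ is negative exactly when $(1+\varepsilon)(\frac1n\sum_is_i)^d>1$. Thus $N(\varphi)=K$ and $N'(\varphi)=K-1$.

(II) Let $f\in\mathcal{F}$, scaled so that $\|f\|=1$. Suppose first that the minimum of $f$ is attained at a vertex, which we may take to be $e_1$. Then $f_\alpha\leq\varphi_\alpha$ for every $\alpha$, and substitutions preserve these inequalities. Hence $N(f)\leq N(\varphi)=K$, and the required bound follows from \eqref{eq:Kupper}.

Otherwise, Lemma \ref{lem:nonvertex} shows that $N(f)\leq m$ whenever
\begin{equation}\label{eq:enough}
8d^2n^5(0.49)^m\leq\varepsilon .
\end{equation}
This holds for $m=\lceil\log_2(8d^2n^5/\varepsilon)\rceil$.

(III) Let $\varepsilon\leq(8d^2n^5)^{-35}$. We have $2^{-K}<\varepsilon$ and $\log_2(1/0.49)>1.029>1+\frac1{35}$. Therefore
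$$8d^2n^5(0.49)^K<8d^2n^5\,\varepsilon^{1+1/35}\leq\varepsilon .$$
So \eqref{eq:enough} holds for $m=K$, and $N(f)\leq K$ in both cases of (II).

It follows that some form $g(PT_n\mathbf{x})$ with $g\in\wds^{(K-1)}(f)$ is totally negative. Its coefficient of $x_n^d$ is $g(1/n,\ldots,1/n)$, so $N'(f)\leq K-1$. By (I), both bounds are attained by $\varphi$.

Finally, $(2/3)^K\leq2^{-K/2}<\sqrt\varepsilon\leq1/n$, so \eqref{eq:tau} gives $1-\tau_K\geq(n-1)2^{-K-1}$. By \eqref{eq:Klower}, we get $K>\log_2(d(n-1)/\varepsilon)-1$. Together with \eqref{eq:Kupper}, this completes the proof.
\end{proof}

\begin{remark}\label{rem:pd}
For comparison, we show that the rate does deteriorate with $n$ when all cells must be controlled. At each step, keep $e_1$ first and reverse the order of the other vertices. If $0,s_1,\ldots,s_{n-1}$ are the values of $1-x_1$ at the vertices, the next nonzero values are
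$$s_k'=\frac{s_{n-k}+\cdots+s_{n-1}}{k+1},\qquad 1\leq k\leq n-1.$$
By the AM--GM inequality, $(s'_k)^k\geq e^{-1}s_{n-k}\cdots s_{n-1}$. Hence $\prod_k(s_k')^k\geq e^{-(n-1)}\prod_ks_k^k$. Initially all $s_k$ equal $1$, and the exponents add up to $n(n-1)/2$. So some cell of level $m$ has vertices $e_1$ and $p$, where the value $s$ of $1-x_1$ at $p$ is at least $e^{-2m/n}$. This cell has diameter at least $e^{-2m/n}$.

Now let $u=x_1+\cdots+x_n$ and $0<\varepsilon<1/4$. The PD form
$$f=(x_2+\cdots+x_n-\sqrt\varepsilon\,u)^2+\varepsilon u^2$$
has minimum $\varepsilon$ on $\Delta_n$, and $\|f\|\leq1$. Its polar form satisfies $F(e_1,p)=\sqrt\varepsilon\,(2\sqrt\varepsilon-s)$. Thus some form in $\wds^{(m)}(f)$ still has a negative coefficient whenever $m<\frac n4\ln\frac1{4\varepsilon}$.
\end{remark}

\begin{remark}
By part (I) of the last proof, every cell of level $m$ has a vertex with $x_1\leq1-2^{-m}$. So the base $0.7$ in Theorem \ref{thm:cell} cannot be replaced by a number less than $1/2$. We have not determined the best base. Nor do we claim that the threshold for $\varepsilon$ in the third part of Theorem \ref{thm:main} is optimal.
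\end{remark}

\end{document}
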